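# The Consensus Number of AGM-Style Belief and Intention Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Shoham's belief-intention database when several asynchronous planners share it. We ask whether it can behave as a single rational database without any planner waiting for another, using only read/write memory. For beliefs the answer is negative. Every revision function on belief sets that satisfies the basic AGM postulates, over at least ten worlds, has infinite consensus number. Over at least $2^{18}$ worlds, no choice of epistemic states helps: every deterministic operator that starts from ignorance and answers two-step what-if queries has consensus number at least two. For intentions with fixed beliefs and pairwise conflicts, we determine the consensus number exactly. Such a database has a wait-free linearizable read/write implementation if and only if its conflict graph has no induced path on four vertices. We also give implementations for weakened postulates.

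## 1 Introduction

The database perspective [Shoham, 2009] treats a theory of intention as the specification of a service. A planner submits beliefs and time-stamped intentions, and a database keeps them coherent. The proposal inspired a commercial calendar application [Shoham, 2016]. Following Icard et al. [2010], van Zee and Doder [2016] gave twelve postulates for this service, extending those of AGM [Alchourrón et al., 1985], and characterized the operators that satisfy them. Van Zee et al. [2020] developed the theory for iterated revision.

In all this work inputs arrive one at a time. A calendar, however, is written to by several people, devices and software agents, any of which may be slow or may fail. A recent survey lists concurrent belief change among the challenges for implementing AGM [Almeida and Casals, 2026, §8.4.2]. In this paper we ask how much coordination between planners the postulates themselves demand.

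That revision depends on the order of its inputs does not settle the question. An ordinary table, in which the last value written to a key wins, also depends on order. Yet it can be shared and read atomically without anyone waiting [Afek et al., 1993]. The standard measure of coordination is Herlihy's [1991] *consensus number*, which is normally computed for one given data type. The postulates allow a vast class of operators, and one might hope to design an operator that is easy to share.

We have three groups of results, presented in Sections 3, 4 and 5.

First, there is no such operator for beliefs. Over at least ten worlds, every operator satisfying the first four postulates has infinite consensus number (Theorem 1). Over at least $2^{18}$ worlds, consensus between two planners remains necessary for deterministic operators on *arbitrary* epistemic states, provided they start from ignorance and answer two-step what-if queries (Theorem 2).

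Secondly, we turn to intentions. Joint revision has infinite consensus number even if no belief is ever contradicted (Theorem 3). With fixed beliefs and pairwise conflicts, the consensus number is an explicit parameter of the conflict graph (Theorem 4).

Lastly, we show what can be done without consensus. One algorithm completes the classification for pairwise conflicts (Theorem 5). It also implements nondeterministic belief revision and, for fixed beliefs, nondeterministic intention revision under matroid constraints (Theorem 6).

## 2 Preliminaries: The Shared Database

We recall the postulates and the facts about shared objects that we need.

### 2.1 Beliefs and Intentions

We use the framework of van Zee and Doder [2016] with a fixed horizon $t$. *Strong beliefs* are Boolean combinations of formulas $\Box_0\chi$, and describe the tree of what the agent can do. Up to equivalence, they are the subsets of a finite set $W$ of *worlds*, the trees cut off at $t$. For any proposition $p$, the formulas $\Box_0p_0,\dots,\Box_0p_t$ are independent, so $|W|\ge 2^{t+1}$. Belief sets and belief inputs are consistent, that is, nonempty.

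An *intention* is a pair of an action and a time. For a set $I$ of intentions, the strong belief $\mathit{Cohere}(I)$ says that on some branch the precondition of an action sequence carrying out $I$ holds. We take it to be true for $I=\emptyset$ and false if $I$ has two actions at one time. The pair $(\psi,I)$ is *coherent* if $\psi$ is consistent with $\mathit{Cohere}(I)$. By the axioms for preconditions, removing intentions preserves coherence.

Revising $(\psi,I)$ by a belief $\varphi$ and an intention $i$ gives $(\psi',I')$, subject to the following postulates.

- (P1) $\psi'\subseteq\varphi$.
- (P2) If $\psi\cap\varphi\ne\emptyset$, then $\psi'=\psi\cap\varphi$.
- (P3) $\psi'\neq\emptyset$.
- (P4) $\psi'$ depends only on $\psi$ and $\varphi$.
- (P7) $(\psi',I')$ is coherent.
- (P8) If $(\psi',\{i\})$ is coherent, then $i\in I'$.
- (P9) If $(\psi',I\cup\{i\})$ is coherent, then $I\cup\{i\}\subseteq I'$.
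- (P10) $I'\subseteq I\cup\{i\}$.
- (P11) $I'$ depends only on $\psi'$, $I$ and $i$.
- (P12) No $I''$ with $I'\subsetneq I''\subseteq I\cup\{i\}$ is coherent with $\psi'$.

The supplementary AGM postulates (P5) and (P6) will not be needed.

### 2.2 Shared Objects

There are $n$ planners, which run at arbitrary speeds and may crash. A *shared database* offers *updates*, which revise its state and return nothing, and a *read*, which returns information without changing the state. A *register* is a shared variable that can be read and written.

**Definition 1 (Implementation).** An implementation is *wait-free* if each operation finishes in finitely many steps of its caller, whatever the others do. It is *linearizable* if each operation appears to take effect at one instant between its call and its return [Herlihy and Wing, 1990]. An unfinished operation may or may not take effect. A database is *coordination-free* if, for every $n$, it has a wait-free linearizable implementation from registers.

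In the *consensus* problem each planner proposes a value, and all surviving planners must decide on the same proposed value. The *consensus number* of a type of object is the supremum of the $n$ for which objects of that type, together with registers, solve consensus wait-free among $n$ planners.

We use the following facts [Herlihy, 1991]. Registers have consensus number 1. A type with consensus number at least $n$ has no wait-free linearizable implementation for $n$ planners from registers and a type with consensus number below $n$. In particular, consensus number at least 2 rules out coordination-freeness. Conversely, a type with infinite consensus number can implement every type.

**Definition 2 (Race).** A *race of size $n$* consists of a state, updates $o_1,\dots,o_n$, and a partition of $\{1,\dots,n\}$ into nonempty teams $A$ and $B$. A *schedule* is a sequence of distinct indices, whose updates are applied in that order to the given state. We require, for every $j$, that no value can be read both after a schedule containing $j$ that starts in $A$ and after a schedule containing $j$ that starts in $B$.

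This is Ruppert's $n$-discerning property, specialized to updates that return nothing.

**Lemma 1** [Ruppert, 2000]. *Let $n\ge2$. A database with a race of size $n$ has consensus number at least $n$. The converse holds if updates are deterministic and a read returns the whole state.*

For the converse, see also Delporte-Gallet et al. [2022, Theorem 3]. We recall the first direction, since we use it without the extra assumptions. Deleting indices gives races of all smaller sizes down to two, so by induction each team can agree on a value. Each planner writes its team's value to the team's register, applies its update, and reads. The read shows which team went first, and the planner decides on that team's value.

All races that we construct start from states reachable from the empty database.

**Example 1 (Running Example).** Two assistants manage a calendar. On each day its owner can take a trip or go to the office, and she believes that trips on consecutive days are impossible. She intends to be in the office on days 0 and 1. One assistant adds $(\mathit{trip},0)$ and the other adds $(\mathit{trip},1)$. The postulates force these results:

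| Updates applied | Resulting intentions |
|---|---|
| first only | $(\mathit{trip},0),(\mathit{office},1)$ |
| second only | $(\mathit{office},0),(\mathit{trip},1)$ |
| first, then second | $(\mathit{trip},1)$ |
| second, then first | $(\mathit{trip},0)$ |

The four results differ, so this is a race of size two.

## 3 Shared Belief Revision

We first treat operators on belief sets, and then operators on arbitrary epistemic states.

### 3.1 Belief Sets

Under (P4) we write $\psi*\varphi$ for $\psi'$, and abbreviate $\{x\}*\varphi$ to $x*\varphi$. A read returns the current belief set.

**Theorem 1 (Universality).** *If $|W|\ge10$, every operator satisfying (P1)–(P4) has infinite consensus number.*

*Proof.* Suppose the consensus number is finite. Take inputs $\alpha,\beta$ and worlds $x\in\alpha\setminus\beta$ and $y\in\beta\setminus\alpha$. Start from the belief set $\{x,y\}$. Let team $A$ consist of any number of planners revising by $\alpha$, and team $B$ of one planner revising by $\beta$.

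By (P1)–(P3), immediately repeating an input changes nothing. So a schedule starting in $A$ ends in one of
$$\{x\},\qquad x*\beta,\qquad (x*\beta)*\alpha,$$
and a schedule starting in $B$ ends in $\{y\}$ or $y*\alpha$. The two lists must have a common member, since otherwise there are races of every size.

The set $\{y\}$ differs from $\{x\}$ and from $(x*\beta)*\alpha$, since $y\notin\alpha$. If $y*\alpha=x*\beta$, then $x*\beta\subseteq\alpha$, and hence also $y*\alpha=(x*\beta)*\alpha$. Therefore
$$y*\alpha=\{x\}\quad\text{or}\quad x*\beta=\{y\}\quad\text{or}\quad y*\alpha=(x*\beta)*\alpha. \tag{1}$$

*Step 1: for every four-element set $\alpha$ there is a set $c(\alpha)$ such that $y*\alpha=c(\alpha)$ for all but at most one $y\notin\alpha$.*

Put $\beta=W\setminus\alpha$ and $f(y)=y*\alpha$ for $y\in\beta$. If the claim fails, then $f$ takes at least three values, or takes two values at least twice each. In both cases there is $Y\subseteq\beta$ on which $f$ takes at most three values and remains nonconstant after any one element is deleted. Choose $x\in\alpha$ such that $\{x\}$ is none of these values. At most one $y\in Y$ satisfies $x*\beta=\{y\}$. By (1), all others have $f(y)=(x*\beta)*\alpha$, a contradiction.

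*Step 2: if $\alpha,\beta$ have four elements each and share exactly one, then $c(\alpha)=c(\beta)*\alpha$.*

Choose $x\in\alpha\setminus\beta$ with $x*\beta=c(\beta)$ and $\{x\}\ne c(\alpha)$. This is possible because each condition excludes at most one of three candidates. Likewise choose $y\in\beta\setminus\alpha$ with $y*\alpha=c(\alpha)$ and $\{y\}\neq c(\beta)$. The first two alternatives of (1) fail, so the third holds.

*Step 3.* Take disjoint four-element sets $\beta_1,\beta_2$, and worlds $w_k\in c(\beta_k)\subseteq\beta_k$. Let $\alpha$ consist of $w_1$, $w_2$ and two worlds outside $\beta_1\cup\beta_2$. By Step 2 and (P2),
$$c(\alpha)=c(\beta_k)*\alpha=c(\beta_k)\cap\alpha=\{w_k\}\qquad(k=1,2).$$
This contradicts $w_1\ne w_2$. ∎

With one proposition and horizon $t\geq3$, the theorem applies to every operator in the representation theorem of van Zee and Doder, whichever preorders are chosen.

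### 3.2 Epistemic States

The proof above uses the fact that a belief set forgets how it was reached. Theories of iterated revision store more, such as a preorder, a ranking or the list of past inputs. This memory might let an operator undo one of two competing inputs, so that nobody can tell which came first. We show that it cannot always do so.

**Definition 3 (Revision System).** A *revision system* consists of a set of states, a nonempty belief set $B(s)\subseteq W$ for each state $s$, an initial state $s_0$ with $B(s_0)=W$, and a function mapping a state $s$ and an input $\varphi$ to a state $s\varphi$, such that:

1. $B(s\varphi)\subseteq\varphi$;
2. if $B(s)\cap\varphi\neq\emptyset$, then $B(s\varphi)=B(s)\cap\varphi$.

These conditions are just (P1)–(P3). States can be arbitrary objects, and no postulate for iteration is assumed.

An epistemic state is observed through what it would believe after further inputs. A *two-step read* returns $B(s)$, $B(s\varphi)$ and $B(s\varphi\chi)$ for all $\varphi,\chi$, without changing $s$. Any database that lets planners read its stored state provides this information. We write $s\approx s'$ if $s$ and $s'$ give the same two-step read.

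**Theorem 2 (Arbitrary Epistemic States).** *Let $|W|\ge2^{18}$. Every revision system has a reachable state $s$ and inputs $\alpha,\beta$ such that*
$$s\alpha\beta\not\approx s\beta\alpha,\qquad s\alpha\beta\not\approx s\beta,\qquad s\beta\alpha\not\approx s\alpha .$$
*Hence, with two-step reads, its consensus number is at least 2.*

*Proof.* The three conditions say exactly that $s,\alpha,\beta$ form a race of size two. Suppose there is no such triple. Then at every reachable state, any two inputs either *commute* ($s\alpha\beta\approx s\beta\alpha$) or one *erases* the other ($s\alpha\beta\approx s\beta$ or $s\beta\alpha\approx s\alpha$).

*The inputs.* The Petersen graph has 10 vertices and 15 edges. Every vertex has degree 3, and there are no cycles of length 3 or 4. Let $L$ be a set of 121 labels. For each edge $uv$ and labels $k,l\in L$, reserve a separate world, named $\{(u,k),(v,l)\}$. This takes $15\cdot121^2<2^{18}$ worlds. Let $\varphi_{u,k}$ be the set of reserved worlds whose name contains $(u,k)$.

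Fix a labelling $h$ of the vertices by $L$. Write $[u_1\dots u_m]$ for the state obtained by revising $s_0$ by $\varphi_{u_1,h(u_1)},\dots,\varphi_{u_m,h(u_m)}$ in this order. The inputs of adjacent vertices $u,v$ share the single world
$$w_{uv}=\{(u,h(u)),(v,h(v))\}.$$
The inputs of distinct nonadjacent vertices are disjoint.

*Step 1: adjacent vertices commute at $s_0$.* If $uv$ is an edge, then $B[uv]=B[vu]=\{w_{uv}\}$, whereas $B[u]$ and $B[v]$ have more than one element. So neither input erases the other, and
$$[uv]\approx[vu]. \tag{2}$$

*Step 2: some edge can be erased from both ends.* Disjoint inputs never commute, because the two orders give disjoint nonempty belief sets. So at each reachable state one of them erases the other.

Call a neighbour $u$ of $v$ *erasable at $v$* if $[vuu']\approx[vu']$ for some other neighbour $u'$ of $v$. The neighbours of $v$ are pairwise nonadjacent, so at most one of them is not erasable at $v$. Each vertex thus rules out at most one edge. Since $15>10$, there are an edge $uv$, a neighbour $u'\neq u$ of $v$, and a neighbour $v'\ne v$ of $u$ with
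$$[vuu']\approx[vu'],\qquad [uvv']\approx[uv']. \tag{3}$$

*Step 3: an erased label can be recovered.* Since there are no cycles of length 3 or 4, the ends of the path $u',v,u,v'$ are distinct and nonadjacent. So one of them erases the other at $[vu]$, which gives
$$B[vuu'v']=B[vuv']\quad\text{or}\quad B[vuv'u']=B[vuu'].$$
By (2), the second alternative is the first one for the reversed path. Reversal preserves (3), so we may assume the first. Then
$$B[vu'v']\overset{(3)}{=}B[vuu'v']=B[vuv']\overset{(2)}{=}B[uvv']\overset{(3)}{=}B[uv']=\{w_{uv'}\}.$$

*Step 4: counting.* We have shown that for every labelling $h$, some ordered path $u',v,u,v'$ satisfies
$$B[vu'v']=\{w_{uv'}\}. \tag{4}$$
The left side of (4) does not depend on $h(u)$, while the right side determines $h(u)$. So a given path satisfies (4) for at most $121^9$ labellings. There are $10\cdot3\cdot2\cdot2=120$ ordered paths, and $120\cdot121^9<121^{10}$. Some labelling is therefore left uncovered, a contradiction. ∎

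The what-if answers need not be delivered in one atomic step. In a race of size two, at most one update follows a planner's own. The planner can repeat its queries until two consecutive rounds agree. This happens within four rounds, and one of the two agreeing rounds is undisturbed.

One postulate of Darwiche and Pearl [1997] raises the bound considerably:

- (C2) If $\varphi\cap\chi=\emptyset$, then $B(s\varphi\chi)=B(s\chi)$.

**Proposition 1.** *With two-step reads, a revision system satisfying (C2) has consensus number at least $|W|-1$.*

*Proof.* Let $W=\{x_0,\dots,x_n\}$, where we may assume $n\ge2$. Start from $s_0\{x_0\}$, and let planner $j$ submit $\{x_j\}$. Let $s$ be the state after a schedule.

Take two worlds $x,y$, at least one of which has been submitted, counting $x_0$ as submitted first. Let $x$ be the one submitted most recently. All inputs after $\{x\}$ are disjoint from $\{x,y\}$. Removing them one at a time by (C2), and then using condition 2 of Definition 3, gives $B(s\{x,y\})=\{x\}$.

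Comparison with $x_0$ thus reveals who has updated, and pairwise comparison reveals the order. Any division into two teams gives a race. ∎

## 4 Shared Intention Revision

One might hope to avoid these results by never submitting contradictory beliefs. We now show that intentions are a separate source of coordination. We first note that strong beliefs can express any pattern of conflicts.

**Lemma 2.** *Suppose there are two actions $a$ and $\mathit{nop}$. Let $V=\{(a,0),\dots,(a,m-1)\}$ with $m\le t$, and let $\Delta$ be a nonempty downward closed family of subsets of $V$. Some tree satisfies $\mathit{Cohere}(I)$, for $I\subseteq V$, exactly when $I\in\Delta$. Hence the subsets of $V$ coherent with $\bigwedge_{I\subseteq V,\,I\notin\Delta}\neg\mathit{Cohere}(I)$ are the members of $\Delta$.*

*Proof.* As nodes, take the finite sequences over $\{a,\mathit{nop}\}$ whose occurrences of $a$ form a member of $\Delta$. Every node can be extended by $\mathit{nop}$. Make all postconditions true, and make the precondition of a sequence true exactly where the sequence can be executed. This is a model. In it, $\mathit{Cohere}(I)$ holds iff some branch carries out $I$, that is, iff $I\in\Delta$. ∎

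### 4.1 Growing Beliefs

**Theorem 3 (Joint Revision).** *Suppose there are at least two actions and $t\ge2$. Every database whose steps satisfy (P2), (P7), (P8), (P10) and (P12) has infinite consensus number. This holds even if it is nondeterministic, reads return only intentions, and all submitted beliefs are jointly consistent.*

*Proof.* Let $x=(a,0)$, $y=(a,1)$, $\psi=\neg\mathit{Cohere}(\{x,y\})$ and $\varphi=\neg\mathit{Cohere}(\{x\})$. By Lemma 2, the pairs $(\psi,\{x\})$ and $(\psi\cap\varphi,\{y\})$ are coherent. Start from $(\psi,\{y\})$. Planners in $A$ submit $(\top,x)$, and planners in $B$ submit $(\varphi,x)$.

If $A$ starts, then (P2) and (P8) add $x$, and (P7) removes $y$. By (P10), $y$ never returns.

If $B$ starts, then by (P2) the belief set becomes $\psi\cap\varphi$ and stays so. At that step and every later one, (P7) excludes $x$, and (P10) and (P12) force the result $\{y\}$.

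The presence of $y$ thus reveals which team started, for teams of any size. ∎

The fate of $y$ is a *sticky bit* in the sense of Plotkin [1989].

### 4.2 Fixed Beliefs

We now fix $\psi$ and a finite set $V$ of intentions, and allow only the updates $(\top,v)$ with $v\in V$. The states are the coherent subsets of $V$, and a read returns the state.

**Definition 4 (Pairwise Conflicts).** Conflicts are *pairwise* if the coherent subsets of $V$ are the independent sets of a graph $G$ on $V$, the *conflict graph*. We write $N(v)$ for the neighbours of $v$, and $N[v]=N(v)\cup\{v\}$.

In this case (P7), (P8), (P10) and (P12) leave exactly one operator:
$$I\cdot v=(I\setminus N(v))\cup\{v\}.$$
It also satisfies (P9) and (P11). We call the resulting database $D(G)$.

**Definition 5.** For $n\ge2$, let $H_n$ be the star with centre $b$ and leaves $a_1,\dots,a_{n-1}$, together with a new pendant neighbour $v'$ for each of its $n$ vertices $v$. Let $\kappa(G)$ be the largest $n$ such that $H_n$ is an induced subgraph of $G$, or 1 if there is none.

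Note that $H_2$ is the path on four vertices, and that every $H_n$ contains it as an induced subgraph.

**Theorem 4 (Exact Consensus Number).** *The consensus number of $D(G)$ is $\kappa(G)$.*

*Proof.* By Lemma 1, it suffices to show that a race of size $n$ exists iff $G$ contains an induced $H_n$.

Given an induced $H_n$, start from the set of pendant vertices. Team $A$ submits $a_1,\dots,a_{n-1}$ and team $B$ submits $b$. After any schedule, $v'$ is absent iff $v$ has been submitted. If $b$ has not been submitted, then $A$ started. If it has, then $A$ started iff some submitted $a_j$ is absent. So this is a race.

Conversely, take a race of size $n$ from a state $I$. The update $v$ sets the membership of every vertex in $N[v]$ regardless of the state, and changes nothing else. So a difference between two states at a vertex disappears once both receive an update $v$ with that vertex in $N[v]$.

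Let $a$ be submitted in $A$ and $b$ in $B$. Equal or nonadjacent vertices commute, which a race forbids. So $a$ and $b$ are adjacent, and $I\cdot ab$ and $I\cdot ba$ differ only at $a$ and $b$.

Suppose both teams had second members, submitting $\bar a$ and $\bar b$. Then $b\in N[\bar a]$ and $a\in N[\bar b]$, so $I\cdot ab\bar a\bar b=I\cdot ba\bar a\bar b$, which is also forbidden. We may therefore assume that $B$ submits only $b$, and $A$ submits $a_1,\dots,a_{n-1}$. We make three comparisons.

1. For $j\ne k$, the states $I\cdot a_jba_k$ and $I\cdot ba_ja_k$ differ. Since $b\in N[a_k]$, this forces $a_j\notin N[a_k]$. So the submitted vertices form an induced star.
2. Let $R$ list the $a_k$ with $k\ne j$. The states $I\cdot a_jbR$ and $I\cdot bR$ differ. So $I\cdot a_j$ and $I$ differ at a vertex $a_j'$ outside $N[b]\cup\bigcup_{k\neq j}N[a_k]$. Since $a_j\in N[b]$, this vertex is a neighbour of $a_j$ and belongs to $I$.
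3. The states $I\cdot ba_1\cdots a_{n-1}$ and $I\cdot a_1\cdots a_{n-1}$ differ. In the same way, $b$ has a neighbour $b'\in I$ outside $\bigcup_kN[a_k]$.

Each primed vertex lies outside the star and is adjacent to its own star vertex only. So the primed vertices are distinct. They all belong to the independent set $I$, so we have found an induced $H_n$. ∎

By Lemma 2, every positive integer is the consensus number of some intention database, given a long enough horizon. Shoham's original condition on pairs of intentions compares only actions that immediately follow one another, and this limits the coordination needed.

**Corollary 1.** *Suppose conflicts are pairwise and occur only between intentions at the same or consecutive times. Then the consensus number is at most 3.*

*Proof.* In an induced $H_n$, the vertices $b',a_1,\dots,a_{n-1}$ are pairwise nonadjacent neighbours of $b$. Distinct intentions at the same time conflict. So these $n$ vertices have distinct times, each within one step of the time of $b$. ∎

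**Example 2 (Continued).** Over two days, the conflict graph of the running example is $H_2$. Over three days it is $H_3$: the trips form the star and the office days are the pendants. So the bound of Corollary 1 is attained.

## 5 Revision without Consensus

We now give implementations. They all use one construction, in which planners write to a log and conflicts are resolved when the log is read.

### 5.1 The Greedy Log

Fix a linearly ordered set of *entries*, and a nonempty downward closed family of finite sets of entries, called *admissible*. For a finite set $S$, compute $\mathrm{gr}(S)$ by going through $S$ in decreasing order and keeping each entry that is admissible together with those already kept. We say that $S$ *accepts* $e$ if $e\in\mathrm{gr}(S\cup\{e\})$. Induction along the decreasing order gives three facts.

- (G1) Whether $S$ accepts $e$ depends only on the members of $\mathrm{gr}(S)$ greater than $e$. These depend only on the members of $S$ greater than $e$.
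- (G2) If $S$ accepts no member of the finite set $X$, then $\mathrm{gr}(S\cup X)=\mathrm{gr}(S)$.
- (G3) If $\mathrm{gr}(S)\cup\{e\}$ is admissible, then $\mathrm{gr}(S\cup\{e\})=\mathrm{gr}(S)\cup\{e\}$.

The *log* is an initially empty set with atomic operations to append an entry and to scan the whole set. It is coordination-free: each planner keeps its entries in its own component of an atomic snapshot object [Afek et al., 1993].

An update scans the log, chooses an entry accepted by the scanned set, and appends it. A read scans the log and applies $\mathrm{gr}$. The difficulty is that an entry may no longer be accepted when it is appended.

**Lemma 3.** *Every execution can be linearized so that the following hold, where $T$ is the set of entries of the updates placed before a given operation.*

1. *A read returns $\mathrm{gr}(T)$.*
2. *For an update, $T$ contains the scanned set and accepts the chosen entry.*

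*Proof.* Discard updates that never append. Let $S_k$ be the log after the $k$-th append. Consider an update with entry $e$ that scans $S_j$ and performs the $m$-th append. Its *slot* is the largest $k$ with $j<k\le m$ such that $S_{k-1}$ accepts $e$. This exists because $k=j+1$ qualifies.

Place the update at the instant of the $k$-th append, which lies between its call and its return. Order updates with the same slot by increasing entry, breaking ties arbitrarily. Place each read at its scan.

Let $T_k$ be the set of entries of updates with slot at most $k$. Then $S_k\subseteq T_k$. An entry in $T_k\setminus S_k$ belongs to an update with slot at most $k$ and $m\ge k+1$. By maximality of the slot, $S_k$ does not accept it. So $\mathrm{gr}(T_k)=\mathrm{gr}(S_k)$ by (G2), which proves the first claim.

For an update with slot $k$ and entry $e$, the set $T$ consists of $T_{k-1}$ and some entries not greater than $e$. Since $S_{k-1}$ accepts $e$, so do $T_{k-1}$ and $T$, by (G1). Finally, $S_j\subseteq S_{k-1}\subseteq T$. ∎

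### 5.2 Pairwise Conflicts

**Theorem 5 (Characterization).** *$D(G)$ is coordination-free iff $G$ has no induced path on four vertices.*

*Proof.* Necessity follows from Theorem 4. For sufficiency, we use that graphs without such a path are built from single vertices by disjoint union and join [Corneil et al., 1981]. The join adds all edges between its two parts.

We define a poset $P(G)$ of entries, each labelled by a vertex.

- For a single vertex, $P(G)$ has one entry.
- For the disjoint union of $G_1$ and $G_2$, take the disjoint union of $P(G_1)$ and $P(G_2)$.
- For their join, take layers $L_0,L_1,\dots$. Even layers are copies of $P(G_1)$ and odd layers are copies of $P(G_2)$. Each entry is below all entries in higher layers.

"Below" always means strictly below. For finite $S\subseteq P(G)$, let $I(S)$ be the set of labels of its maximal entries.

For a vertex $v$, we define an entry $\mathrm{next}(S,v)$ with label $v$ by the same recursion. For a single vertex, it is the only entry. For a union, recurse in the part containing $v$. For a join, let $k$ be the highest layer meeting $S$, with $k=0$ if $S$ is empty. Let $l\in\{k,k+1\}$ be the layer on the side of $v$, and recurse in $L_l$ with $S\cap L_l$.

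We claim that $e=\mathrm{next}(S,v)$ satisfies:

- (a) $e$ is below no member of $S$, and $I(S\cup\{e\})=I(S)\cdot v$;
- (b) if $T\supseteq S$ is finite and $e$ is below no member of $T$, then $\mathrm{next}(T,v)=e$.

Both are immediate for a single vertex. For a union they follow by induction, since the other part contains no neighbour of $v$ and no entry comparable with $e$.

Consider a join. If $l=k$, all maximal entries of $S$ and of $S\cup\{e\}$ lie in $L_k$, and (a) follows by induction. If $l=k+1$, then $e$ is above all of $S$, and every member of $I(S)$ is a neighbour of $v$. So both sides of the equation in (a) are $\{v\}$. For (b), the highest layer of $T$ lies between $k$ and $l$. Hence the same layer $l$ is chosen for $T$, and induction applies there.

Now run the greedy log with a linear extension of $P(G)$, taking the antichains as admissible sets. Then $\mathrm{gr}(S)$ is the set of maximal entries of $S$, and $S$ accepts exactly the entries that are below none of its members. An update $v$ that scans $S$ appends $\mathrm{next}(S,v)$. A read returns the labels of the greedy set.

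In the linearization of Lemma 3, reads return $I(T)$. By (b), the entry of an update $v$ is $\mathrm{next}(T,v)$. By (a), it changes the state from $I(T)$ to $I(T)\cdot v$. ∎

These conflict graphs describe hierarchies in which each task splits into either independent parts or mutually exclusive alternatives.

**Example 3 (Continued).** If consecutive trips are allowed, only double bookings conflict. The conflict graph is then a disjoint union of edges, and the calendar is coordination-free. The belief about consecutive trips is what makes consensus necessary.

### 5.3 Weaker Postulates

Finally, we drop (P4) and (P11), and let the choice among permitted outcomes depend on timing.

**Theorem 6.** *There are coordination-free nondeterministic databases of the following kinds:*

1. *a belief database whose steps satisfy (P1)–(P3);*
2. *for any fixed $\psi$, an intention database whose steps satisfy (P7)–(P9) and (P12).*

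*If the sets coherent with $\psi$ are the independent sets of a matroid, the second database also satisfies (P10).*

*Proof.* Entries are triples of a timestamp, a planner and an input, ordered lexicographically. An update chooses a timestamp larger than all those it has scanned. Consider a step from $T$ to $T\cup\{e\}$ in the linearization of Lemma 3.

For beliefs, a set of entries is admissible if its inputs are jointly consistent. The belief set is the intersection of the inputs in the greedy set. Postulate (P3) holds by admissibility, (P1) because $T$ accepts $e$, and (P2) by (G3).

For intentions, a set of entries is admissible if its set of intentions is coherent. The state consists of the intentions in the greedy set. An intention that is incoherent by itself is ignored, which violates none of the postulates. For other inputs, (P7) holds by admissibility, (P8) because $T$ accepts $e$, and (P9) by (G3). Any $j\in(I\cup\{i\})\setminus I'$ has an entry that was rejected in computing $\mathrm{gr}(T\cup\{e\})$. So $I'\cup\{j\}$ is incoherent, which gives (P12).

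In the matroid case, the intentions kept above an entry form a basis of all the intentions occurring above it. Let $j\notin I\cup\{i\}$ occur in $T$. Its greatest entry was rejected, so $j$ is spanned by the intentions above that entry. This remains true after adding $e$. So this entry and all lower entries of $j$ are again rejected, which proves (P10). ∎

The matroid case includes a calendar with one action per time point and a budget for at most $k$ intended actions.

## 6 Related Work

Icard et al. [2010], van Zee and Doder [2016] and van Zee et al. [2020] characterize sequential revision of beliefs and intentions. Thielscher and Son [2026] generalize the AGM postulates to multi-agent Kripke models. These works ask which outcomes are rational. We are not aware of earlier results on the consensus number of belief or intention revision.

The role of commuting and overwriting operations goes back to Herlihy [1991], Aspnes and Herlihy [1990] and Anderson and Moir [1993]. Ruppert [2000] gave the general criterion for readable types. Our contribution in Theorems 1 and 2 is to derive races from the postulates alone, for every operator at once. Consensus numbers have been determined for other services, including asset transfer [Guerraoui et al., 2019] and access-control lists [Frey et al., 2023]. Hellerstein [2026] proposes a general criterion for when a specification needs coordination.

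Placing a late write just before the write that supersedes it is a classical technique [Vitányi and Awerbuch, 1986]. Aspnes and Herlihy use it for objects whose operations commute or overwrite one another independently of the state. Theorem 5 goes beyond that condition: already when $G$ is a four-cycle, the direction of overwriting depends on the state. Greedy selection of a consistent subset by priority is familiar from preferred subtheories [Brewka, 1989].

Replicated calendars such as that of Bayou [Terry et al., 1995] avoid waiting by showing tentative results that may later be reordered. They give up linearizability, so our lower bounds do not apply to them.

## 7 Conclusion

The postulates of the database perspective constrain how the database can be built. Over ten or more worlds, a wait-free linearizable belief database satisfying (P1)–(P4) requires the full power of consensus, whichever operator it uses. For intentions with fixed beliefs and pairwise conflicts, the conflict graph determines both the consensus number and whether registers suffice.

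Three questions remain open. Does Theorem 2 still hold if reads reveal only current beliefs? Can its bound of 2 be raised without a postulate such as (C2)? And which coherence structures, beyond the graphs of Theorem 5 and matroids, admit coordination-free revision satisfying (P7)–(P10) and (P12)?
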